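# Consistent discretization of finite/fixed-time controllers with an unknown constant sampling period

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent discretization of a homogeneous controller is a static sampled-time feedback that keeps its finite-time or nearly fixed-time stability. Known schemes use the exact sampling period. We determine how far this requirement can be relaxed for a chain of $n\ge2$ integrators whose period is constant but only known to lie in a compact interval. A piecewise continuous feedback gives finite-time stability for at most countably many periods, and every countable subset of the interval is served by such a discretization. In contrast, a piecewise continuous discretization can keep nearly fixed-time stability for all periods of the interval at once, reaching a fixed ball in $4n+1$ samples. No globally Lipschitz feedback can do this. For $n=2$ and a sufficiently short interval, both constructions can be made continuous. For $n=1$, a continuous feedback serves at most one period.

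## 1 Introduction

Homogeneous feedback stabilizes a linear plant in finite time if its degree is negative, and in nearly fixed time if its degree is positive [1]. Plain sample-and-hold implementation may destroy these properties, causing chattering or divergence [2], [3]. This motivated implicit methods [4] and the notion of consistent discretization [5].

Polyakov, Efimov and Ping [1] proposed a static discretization of a homogeneous controller for plants of any order. They proved that it is consistent if and only if a certain contraction condition holds, and studied its robustness to additive perturbations and noise. Their scheme relies on a deadbeat gain computed from the sampling period. Exact knowledge of the period seems indispensable: for $x_{k+1}=x_k+\tau u_k$, an error of one percent in $\tau$ leaves one percent of the state after each deadbeat step.

Related uncertainty problems have been studied recently. Fixed-time estimates for sampled control of uncertain plants are given in [6]. Unknown constant delays are handled in [7] by feedback that uses past measurements. Any compact family of stabilizable discrete-time plants admits a dynamic exponential stabilizer, but not always a static one [8]. If the plant switches arbitrarily among finitely many models, then fixed-time stabilization without knowledge of the mode is possible only when a linear feedback achieves it [9]. To our knowledge, the sets of constant periods for which one static feedback can be finite-time or nearly fixed-time stable have not been described.

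This paper shows that the two stability properties behave differently.

- Finite-time stability can be kept by a piecewise continuous feedback only for countably many periods (Theorem 1). For integrator chains with $n\ge2$, this is the only restriction within a compact range of periods (Theorem 2).
- For the same plants, nearly fixed-time stability can be kept on any compact range of periods (Theorem 2). A practical version survives bounded noise (Proposition 1).
- For the double integrator and a short range, both results hold with continuous feedback (Theorem 3).

The constructions apply a large control pulse. It aligns the state with a direction that depends on the period, and the following samples read the period from the state. The use of control for probing and signalling goes back to [10], [11]. Two difficulties are specific to our problem. The pulse amplifies the effect of the estimation error as much as it reduces that error. Also, a static feedback cannot tell whether the current state was produced by a pulse.

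*Notation.* $\mathbb R_+=(0,+\infty)$; $|\cdot|$ is the Euclidean norm; $\mathbb B_r$ is the closed ball of radius $r$ centred at zero; $e_i$ is the $i$-th basis vector; $\mathcal K$ and $\mathcal K_\infty$ are the usual comparison classes. "Countable" includes finite. A function is *piecewise continuous* if it is continuous on a dense open set. The letter $C$ denotes constants that may change from line to line.

## 2 Problem Statement

Consider the system
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R. \tag{1}$$

**Assumption 1.** The pair $\{A,B\}$ is controllable and $A$ is nilpotent.

This is the single-input setting of [1]. Under it we use coordinates in which (1) is the integrator chain $\dot x^{(i)}=x^{(i+1)}$ for $i<n$, $\dot x^{(n)}=u$.

A feedback $w$ sampled with period $\tau$ gives $x_{k+1}=z_\tau(x_k)$, where
$$z_\tau(x)=A_\tau x+B_\tau w(x),\qquad A_\tau=e^{\tau A},\qquad B_\tau=\int_0^\tau e^{sA}B\,ds .$$
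For the chain, $B_\tau=(\tau^n/n!,\dots,\tau)^\top$, and $D_\sigma=\operatorname{diag}\{\sigma^n,\dots,\sigma\}$ satisfies
$$D_\sigma A_\tau=A_{\sigma\tau}D_\sigma,\qquad D_\sigma B_\tau=B_{\sigma\tau}. \tag{2}$$

All stability notions are global and uniform. Each includes a bound $|x(t)|\le\sigma(|x_0|)$ with $\sigma\in\mathcal K_\infty$. In addition,

- *asymptotic stability* requires $x(t)\to0$ uniformly for bounded $x_0$;
- *finite-time stability* requires $x(t)=0$ for $t\ge T(x_0)$, with $T$ locally bounded;
- *nearly fixed-time stability* requires, for each $r>0$, a time $T_r$ such that $|x(t)|<r$ for all $t\ge T_r$ and all $x_0$.

For the chain it suffices to check these at the sampling instants, since the held control equals $e_n^\top(x_{k+1}-x_k)/\tau$.

**Definition 1** [1]. Let $u$ stabilize (1) in finite (resp. nearly fixed) time. A family $\tilde u_h:\mathbb R^n\to\mathbb R$, $h>0$, is a *consistent discretization* of $u$ if

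- $\tilde u_h$ sampled with period $h$ gives finite-time (resp. nearly fixed-time) stability for every $h>0$;
- on each compact subset of $\mathbb R^n\setminus\{0\}$, $|\tilde u_h-u|$ is bounded by a class $\mathcal K$ function of $h$.

**Definition 2.** A consistent discretization *tolerates* a set $H\subset\mathbb R_+$ if $\tilde u_h$ gives the same stability property when sampled with period $\lambda h$, for every $h>0$ and every $\lambda\in H$.

Our aim is to find which sets can be tolerated.

**Remark 1.** The period has to be constant. For $\tau_1\ne\tau_2$, the linear map $(x,u)\mapsto(A_{\tau_i}x+B_{\tau_i}u)_{i=1,2}$ is injective. Hence, for any feedback, some switching between $\tau_1$ and $\tau_2$ gives $|x_k|\ge c^k|x_0|$ with $c>0$. This excludes both properties (cf. [9, Lemma 3]).

## 3 Preliminaries: Homogeneous Control

Let $\mu\in[-1,1/n]$, $\mu\ne0$, and $\mathbf d(s)=\operatorname{diag}\{e^{(1-(n-i)\mu)s}\}_{i=1}^n$. For each $\rho>0$, [1, Theorem 3] provides a row $K$ and a weighted Euclidean norm $\|\cdot\|$ with the following properties.

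The equation $\|\mathbf d(-\ln V(x))x\|=1$, together with $V(0)=0$, defines a continuous, positive definite and radially unbounded function $V$. It is smooth away from zero, and $V(\mathbf d(s)x)=e^sV(x)$. The control
$$u(x)=V(x)^{1+\mu}K\,\mathbf d(-\ln V(x))\,x,\qquad u(0)=0, \tag{3}$$
gives $\dot V=-\rho V^{1+\mu}$ for $x\ne0$. The closed loop is finite-time stable if $\mu<0$ and nearly fixed-time stable if $\mu>0$.

Below, $u$ is any controller of this form.

## 4 Discretization with an Unknown Period

All proofs are given in the Appendix.

### 4.1 Limits for static feedback

**Theorem 1.** *Consider (1) with arbitrary $A$ and $B$, and a feedback $w:\mathbb R^n\to\mathbb R$.*

1. *If $w$ is piecewise continuous, then for all but countably many $\tau>0$ the initial states whose orbits under $z_\tau$ reach zero form a meagre set. In particular, finite-time stability holds for at most countably many periods.*
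2. *If $|w(x)-w(y)|\le C(1+|x-y|)$ for all $x,y$, then nearly fixed-time stability holds for at most countably many periods.*
3. *For the scalar plant $\dot x=u$ and continuous $w$, each of the two properties holds for at most one period.*

The static scheme of [1] is a linear function of $x$ and of the time-$nh$ flow map of (1), (3). This flow map is continuous, and it is bounded if $\mu>0$. By statements 1 and 2, that scheme tolerates only countable sets, for either sign of $\mu$.

### 4.2 Plants of arbitrary order

**Theorem 2.** *Let Assumption 1 hold, let $n\ge2$, and let $0<a\le1\le b<\infty$.*

1. *If $\mu>0$, then (3) has a piecewise continuous consistent discretization that tolerates the whole interval $[a,b]$. After $4n+1$ samples, the state remains in a ball independent of $x_0$ and of $\lambda\in[a,b]$.*
2. *If $\mu<0$ and $H\subset[a,b]$, then (3) has a piecewise continuous consistent discretization that tolerates $H$* **if and only if** *$H$ is countable. In that case it can be chosen to give asymptotic stability for all $\lambda\in[a,b]$.*

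The number $4n+1$ does not depend on $b/a$. For an exactly known period, the corresponding number in [1, Lemma 2] is $n$.

### 4.3 Robustness analysis

The fixed-time construction does not need exact measurements. Consider
$$\dot x(t)=Ax(t)+B\tilde u_h\big(x(t_k)+q_m(t_k)\big)+q_p(t),\qquad t\in[t_k,t_{k+1}),\quad t_k=k\lambda h.$$

**Proposition 1.** *For the discretization constructed in Theorem 2 with $\mu>0$, and for each $h>0$, there is a nondecreasing function $\sigma:[0,\infty)\to\mathbb R_+$ with the following property. If $|q_m|,|q_p|\le\bar q$ and $\lambda\in[a,b]$, then $|x(t)|\le\sigma(\bar q)$ for all $x_0$ and all $t\ge(4n+1)\lambda h$.*

### 4.4 Continuous discretization

By Theorem 1, a continuous discretization for the single integrator tolerates no error in the period. This changes in order two.

**Theorem 3.** *Let Assumption 1 hold with $n=2$. For each controller (3) there is $\delta>0$ such that:*

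1. *if $\mu>0$, some consistent discretization consisting of continuous functions tolerates $[1-\delta,1+\delta]$;*
2. *if $\mu<0$, every countable $H\subset[1-\delta,1+\delta]$ is tolerated by some consistent discretization consisting of continuous functions.*

For example, one continuous feedback brings the double integrator exactly to zero for every rational period in an interval. By Theorem 1, no continuous feedback does so for all periods of that interval.

## 5 Example

The mechanism can be seen on the double integrator with $x=(p,v)^\top$. Apply four successive controls, none of which depends on $\tau$:
$$u_0=M,\qquad u_1=-\frac{v_1^2}{6p_1},\qquad u_2=-\frac{7v_2^2}{p_2},\qquad u_3=\frac{v_3^2}{2p_3}. \tag{4}$$
The last one is the classical constant-deceleration law. With $s_k=p_k/v_k$, direct substitution gives
$$s_2-2\tau=\frac{6(s_1-\tau/2)^2}{6s_1-\tau},\qquad s_3+\frac\tau2=\frac{(s_2-2\tau)(s_2+7\tau/2)}{s_2-7\tau},\qquad x_4=u_3B_{\tau+2s_3}.$$

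A large pulse gives $s_1-\tau/2=O(|x_0|/M)$. The next step squares this error, so $x_4=O(|x_0|^2/M)$. For instance, if $x_0=(r,0)^\top$ and $M=r^2$, then
$$x_4\to(0,-11/\tau^3)^\top\quad\text{as }r\to\infty,\qquad\text{for every }\tau>0 .$$

The proofs extend this cancellation to any order and embed it in one static feedback that works from every initial state.

## 6 Conclusions

For integrator chains of order at least two, nearly fixed-time stability can be preserved when only positive lower and upper bounds on the constant period are known. With piecewise continuous static feedback, finite-time stability can be preserved on exactly the countable subsets of such a range.

These are existence results. The pulses cause large transients, and the constants have not been optimized. We do not know whether Theorem 3 extends to $n\ge3$ or to long intervals.

## 7 Appendix

### 7.1 Auxiliary results

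**Lemma 1.** *For each $b>0$ there is $r_*>0$ such that, for $0<\tau\le b$ and $x\neq0$ with $V(x)^\mu\le r_*^\mu$,*
$$V(A_\tau x+B_\tau u(x))\le V(x)-\tfrac12\rho\tau V(x)^{1+\mu}.$$
*On the boundary of the ellipsoid $\mathcal E=\{V\le r_*\}$, $u$ equals a linear function $K_*x$. The matrix $A_\tau+B_\tau K_*$ maps $\mathcal E$ into its interior.*

**Proof.** On $\{V=1\}$, the $\tau$-derivative of the left side is continuous and equals $-\rho$ at $\tau=0$. So the inequality holds there for $\tau\le\tau_0$, with some $\tau_0>0$. We also have
$$\mathbf d(s)A_{e^{\mu s}\tau}=A_\tau\mathbf d(s),\quad \mathbf d(s)B_{e^{\mu s}\tau}=e^{(1+\mu)s}B_\tau,\quad u(\mathbf d(s)x)=e^{(1+\mu)s}u(x). \tag{5}$$
These identities extend the inequality to all $x$ with $\tau V(x)^\mu\le\tau_0$. Take $br_*^\mu=\tau_0$ and $K_*=r_*^{1+\mu}K\mathbf d(-\ln r_*)$. The last claim follows by linearity. ∎

Thus, for $\mu>0$, the sampled control $u$ keeps $\mathcal E$ invariant and drives it uniformly to zero. For $\mu<0$, it brings every state to $\mathcal E$ in a locally bounded number of steps, with $V$ decreasing.

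**Lemma 2.** *Let $\tilde u_1$ be locally bounded and equal to $u$ on $\{x\neq0:V(x)^\mu\le c\}$ for some $c>0$. Suppose it gives the required stability for all periods in a set $H\ni1$. Then*
$$\tilde u_h(x)=e^{-(1+\mu)s}\tilde u_1(\mathbf d(s)x),\qquad e^{\mu s}=h,$$
*is a consistent discretization that tolerates $H$.*

**Proof.** By (5), $\mathbf d(s)$ conjugates the loop with feedback $\tilde u_h$ and period $\lambda h$ to the loop with $\tilde u_1$ and period $\lambda$. Moreover, $\tilde u_h=u$ wherever $hV^\mu\le c$. On a compact subset of $\mathbb R^n\setminus\{0\}$, the approximation error therefore vanishes for small $h$ and is bounded for bounded $h$. So it has a class $\mathcal K$ majorant. ∎

The size of the pulses will be given by
$$m(r)=\max\{Gr,r^\gamma\},\qquad G\ge1,\quad \gamma\in\{1/2,1,2\}.$$

**Lemma 3.** *Let $|w(x)|\le Cm(|x|)$. Suppose every orbit of $z_\tau$ meets a set $\mathcal A\ni0$ within $N$ steps. Suppose also that every $x\in\mathcal A$ has, within $N$ steps, a later iterate $x'\in\mathcal A$ with $|x'|\le|x|/2$. Then the loop is asymptotically stable. It is nearly fixed-time stable if $x'$ is bounded, and finite-time stable if $x'=0$ for all small $x\in\mathcal A$.*

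**Proof.** During $N$ steps the norm is bounded by a $\mathcal K_\infty$ function of its initial value. Apply this before the first visit to $\mathcal A$ and between the selected returns. ∎

### 7.2 Steering after a pulse

Let $n\ge2$ and $c_i=(-1)^i\binom ni$. Put
$$\beta_1=B_1,\qquad \beta_{i+1}=A_1\beta_i+c_iB_1 .$$
Then $\beta_1,\dots,\beta_n$ is a basis, by controllability, and $\beta_{n+1}=(A_1-I)^nB_1=0$. We have $e_n^\top\beta_i=(-1)^{i-1}\binom{n-1}{i-1}\ne0$ for $i\le n$. Also $e_1^\top\beta_i>0$, because this is the value at $i$ of the cardinal B-spline of degree $n$, which is positive on $(0,n+1)$ [12].

Define rows $\kappa_\tau,\ell_\tau$ by $\kappa_\tau D_\tau\beta_i=c_i$, $\ell_\tau D_\tau\beta_1=1$, and $\ell_\tau D_\tau\beta_i=0$ for $i>1$. In the basis $D_\tau\beta_i$, the gain $\kappa_\tau+\lambda\ell_\tau$ gives the closed-loop map
$$(y_1,\dots,y_n)\mapsto(\lambda y_1,y_1,\dots,y_{n-1}). \tag{6}$$
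Put $L=2n-1$ and
$$K_j(\tau)=\begin{cases}\kappa_\tau+\lambda_j(\tau)\ell_\tau,&1\le j<n,\\ \kappa_\tau,&n\le j<L,\\ -e_1^\top A_\tau/(e_1^\top B_\tau),&j=L,\end{cases}$$
$$\xi_1(\tau)=B_\tau,\qquad \xi_{j+1}(\tau)=(A_\tau+B_\tau K_j(\tau))\xi_j(\tau).$$

The functions $\lambda_j$ are defined successively near $\tau=1$ by
$$K_j'(\tau)\xi_j(\tau)=0,\qquad \lambda_j(1)=\Lambda>0,\qquad j<n. \tag{7}$$
This is a scalar linear differential equation for $\lambda_j$. The coefficient of $\lambda_j'$ in it is $\ell_\tau\xi_j(\tau)=\lambda_1\cdots\lambda_{j-1}\ne0$.

By (6), the first $n-1$ linear steps map any $x$ to $(\ell_\tau x)\xi_n(\tau)$, and
$$\xi_L(\tau)=\lambda_1\cdots\lambda_{n-1}D_\tau\beta_n .$$
This state can be steered to zero in one step. The gain $K_L$ gives the unique control that annihilates the first coordinate, so $\xi_{L+1}(\tau)=0$.

Write $\xi_j=\xi_j(1)$ and $\zeta_j(\tau)=A_\tau\xi_j+B_\tau K_j(1)\xi_j$.

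**Lemma 4.** *Let $J\subset\mathbb R_+$ be compact and let $\Lambda$ be sufficiently large. Then, for $1\le j\le L$:*

1. *$e_1^\top\xi_j>0$. On a conic neighbourhood of $\xi_j$ there is a smooth function $\hat\tau_j$, invariant under positive scaling, with $\hat\tau_j(\xi_j(\tau))=\tau$ for $\tau$ near $1$.*
2. *For $\tau\in J$, $\zeta_j(\tau)=0$ only if $j=L$ and $\tau=1$.*
3. *For each $\tau\in J$, the graph on $\{1,\dots,L\}$ with an edge $j\to i$ whenever $\zeta_j(\tau)=\xi_i$ has no directed cycle.*

**Proof.** 1) Equation (7) gives $\lambda_j'(1)=O(\Lambda)$. By (6), $\xi_j(\tau)$ is a positive multiple of $D_\tau(\beta_r+\epsilon_j(\tau))$, where $r=\max\{1,j-n+1\}$ and $\epsilon_j(1),\epsilon_j'(1)=O(1/\Lambda)$. Hence $e_1^\top\xi_j>0$. The ratio of the first and last entries of $\xi_j(\tau)$ has logarithmic derivative $n-1+O(1/\Lambda)\ne0$ at $\tau=1$. Inverting this ratio defines $\hat\tau_j$.

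2), 3) A nonzero control with at most $n$ constant pieces cannot steer $0$ to $0$. Indeed, it would be orthogonal to all polynomials of degree less than $n$, while changing sign at most $n-1$ times. Suppose that
$$A_\tau\beta_r+c_rB_\tau=\beta_s,\qquad \tau>0,\quad 1\le r\le n,\quad 1\le s\le n+1. \tag{8}$$
Then $r+1+(n+1-s)$ pieces steer $0$ to $0$, so $s\le r+1$. In particular, the left side of (8) is nonzero for $r<n$.

The last coordinate of (8) shows that $s\ne r$, and that $s=r+1$ forces $\tau=1$. For $\tau=1$, every relation (8) has $s=r+1$. Since a cycle must contain an increasing edge, the relations (8) have no cycle for any fixed $\tau$.

Now let $\Lambda\to\infty$. The norm $|\xi_j|$ has exact order $\Lambda^{\min\{j,n\}-1}$. Uniformly on $J$, we have the following.

- For $j<n$, $|\zeta_j(\tau)|$ has exact order $\Lambda^j$. Edges from $j$ therefore increase the index.
- For $j=n-1+r\ge n$, $\Lambda^{1-n}\zeta_j(\tau)$ tends to the left side of (8). If $j<L$, this limit is nonzero, so edges from $j$ end at indices $i\ge n$.
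- For $j=L$, $\zeta_L(\tau)=\Lambda^{n-1}c_nB_{\tau-1}$. Equality with some $\xi_i$, $i<n$, would give $\tau-1=O(1/\Lambda)$. The ratio of the first and last entries would then tend to $0$, whereas for $\xi_i$ it tends to $1/n!$.

This proves statement 2 and confines any cycle to indices at least $n$. If cycles existed for arbitrarily large $\Lambda$, a subsequence would give a cycle of relations (8) with some $\tau\in J$. This is impossible. ∎

To obtain exact convergence, we round the estimates to a countable set $H'=\{\tau_1,\tau_2,\dots\}$ of distinct periods. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Given $r_1\in(0,1]$, choose $r_i\downarrow0$ with $2r_i^{3/4}\le|\tau_i-\tau_l|$ for all $l<i$. Put
$$\pi(\theta,r)=\theta+\sum_i(\tau_i-\theta)\,\chi\big(|\theta-\tau_i|/r^{3/4}\big)\,\chi(r/r_i).$$
For $r>0$ the sum is locally finite and has at most one nonzero term. Thus $\pi$ is continuous, $|\pi(\theta,r)-\theta|\le r^{3/4}$, and $\pi(\theta,r)=\theta$ for $r\ge r_1$. Moreover,
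$$\pi(\theta,r)=\tau_i\quad\text{if }r\le r_i/2\text{ and }|\theta-\tau_i|\le r^{3/4}/2. \tag{9}$$

Let $g_j^0(x)=K_j(\hat\tau_j(x))x$. If $\gamma=1/2$ and $j<n$, put $g_j(x)=K_j(\pi(\hat\tau_j(x),|x|))x$. In all other cases put $g_j=g_j^0$. Then $|g_j(x)-g_j^0(x)|\le Cr_1^{3/4}|x|$.

**Lemma 5.** *Fix any $\Lambda$ for which the functions $\hat\tau_j$ exist. For every small $\varepsilon>0$ there is $\delta>0$ with the following property. Given $Q\ge1$, take $G$ sufficiently large and then $r_1$ sufficiently small. Let $|\tau-1|\le\delta$, $x_0\ne0$, $m(|x_0|)\le M\le Qm(|x_0|)$, and*
$$x_1=A_\tau x_0+MB_\tau,\qquad x_{j+1}=A_\tau x_j+B_\tau g_j(x_j),\quad 1\le j\le L.$$
*Then:*

1. *$|x_j/M-\xi_j|\le\varepsilon$ for $1\le j\le L$, and $|x_{L+1}|\le|x_0|/Q$;*
2. *if $\gamma=2$, then $|x_{L+1}|\le C$, independently of $x_0$ and $\tau$;*
3. *if $\gamma=1/2$ and $\tau\in H'$, then $x_{L+1}=0$ whenever $|x_0|$ is below a positive threshold depending on $\tau$.*

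**Proof.** Let $\eta=|x_0|/M\le1/G$ and $C_0=2/\min_j|\xi_j|$. Put $\omega=M^{3/4}$ if $\gamma=1/2$ and $M\le C_0r_1$, and $\omega=0$ otherwise. Let $\theta_j$ be the argument of $K_j$ used at step $j$. Smoothness and induction give
$$|x_j/M-\xi_j(\tau)|+|\theta_j-\tau|\le C(\eta+\omega),$$
with $C$ independent of $Q,G,r_1$. This proves the first inequality of statement 1 and keeps each $x_j$ in the domain of $g_j$.

For $j<n$, Taylor's formula and (7) yield
$$(K_j(\theta_j)-K_j(\tau))x_j=O(M(\eta+\omega)^2).$$
Consequently,
$$x_n=(\ell_\tau x_1)\xi_n(\tau)+O(M(\eta+\omega)^2),\qquad \ell_\tau x_1=M(1+O(\eta)).$$
The remaining steps are positively homogeneous and Lipschitz, and they send each positive multiple of $\xi_n(\tau)$ to zero. Hence
$$|x_{L+1}|\le C\big(|x_0|^2/M+M\omega^2\big).$$

Here $|x_0|^2/M\le|x_0|/G$, and $|x_0|^2/M\le1$ if $\gamma=2$. Take $C_0r_1\le1/G$. If $\omega\ne0$, then $m(|x_0|)=|x_0|^{1/2}$, so
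$$M\omega^2=M^{5/2}\le Q^2(C_0r_1)^{1/2}|x_0|.$$
This proves statements 1 and 2.

For statement 3, note that $\eta\le M$, and that $M\to0$ as $x_0\to0$. Let $j<n$. If all previous steps used the exact value $\tau$, then $|\hat\tau_j(x_j)-\tau|\le CM$. For small $M$, (9) then gives $\theta_j=\tau$. By induction, $x_n$ is exactly a positive multiple of $\xi_n(\tau)$, and $x_{L+1}=0$. ∎

### 7.3 The proof of Theorem 1

**1)** Put $b_\tau=A_\tau^{-1}B_\tau$, so that $z_\tau(x)=A_\tau(x+b_\tau w(x))$. Fix a countable base of open balls for a dense open set on which $w$ is continuous. Say that $\tau$ *collapses* such a ball $O$ if
$$w(x+tb_\tau)=w(x)-t\quad\text{whenever }x,\ x+tb_\tau\in O.$$

Only countably many periods collapse $O$. To see this, choose collapsing periods $\tau_1,\dots,\tau_r$ whose vectors $b_{\tau_i}$ form a basis of the span of all collapsing vectors. Choose a row $\ell$ with $\ell b_{\tau_i}=1$. Let $\tau$ collapse $O$, and write $b_\tau=\sum_i a_ib_{\tau_i}$. For small $t$, move from the centre of $O$ by $tb_\tau$, either directly or in the $r$ steps $ta_ib_{\tau_i}$. Comparing the values of $w$ gives $\sum_i a_i=1$, that is, $\ell b_\tau=1$. The analytic function $\tau\mapsto\ell b_\tau-1$ equals $-1$ at zero, so it has countably many roots.

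Now let $\tau$ collapse no ball of the base. We claim that $z_\tau(O)$ has nonempty interior for each such ball. This is clear if $b_\tau=0$. Otherwise, use linear coordinates $(y,t)$ with $t$ along $b_\tau$. Then $A_\tau^{-1}z_\tau(y,t)=(y,t+w(y,t))$. The last component takes different values at the ends of some segment $\{y_0\}\times[t_1,t_2]\subset O$. By continuity and the intermediate value theorem, its range contains a fixed interval for all $y$ near $y_0$. This proves the claim.

Let $Z$ be nowhere dense. For each ball $O$ of the base, $O\setminus z_\tau^{-1}(\overline Z)$ is open, and it is nonempty by the claim. So $z_\tau^{-1}(Z)$ is nowhere dense. By induction, all sets $z_\tau^{-k}(\{0\})$ are nowhere dense. Their union is meagre, and by Baire's theorem it is not $\mathbb R^n$.

**2)** The functions $w_R(x)=w(Rx)/R$ satisfy $|w_R(x)-w_R(y)|\le C|x-y|+C/R$. By a diagonal argument, along some sequence $R\to\infty$ they converge uniformly on compact sets to a Lipschitz function $w_\infty$. This sequence does not depend on $\tau$.

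If $w$ gives nearly fixed-time stability for the period $\tau$, then $z_\tau^N$ is bounded for some $N$. The $N$-step map of $w_R$ is $x\mapsto z_\tau^N(Rx)/R$, which tends to zero. Hence the $N$-step map of $w_\infty$ vanishes identically. Apply statement 1 to $w_\infty$.

**3)** Suppose that a property holds for $\tau_1<\tau_2$.

In the nearly fixed-time case, consider the last unbounded interval among $z_{\tau_2}^k(\mathbb R)$. It contains a half-line on which $w(x)=-x/\tau_2+O(1)$. There $z_{\tau_1}(x)=(1-\tau_1/\tau_2)x+O(1)$, so every iterate of $z_{\tau_1}$ is unbounded. This is a contradiction.

In the finite-time case, consider the last nondegenerate interval among $z_{\tau_2}^k([-1,1])$. It contains a one-sided neighbourhood of zero on which $w(x)=-x/\tau_2$. There $z_{\tau_1}(x)=(1-\tau_1/\tau_2)x$, so nonzero states never reach zero. This is again a contradiction. ∎

### 7.4 The proof of Theorem 2

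Necessity in statement 2 follows from Theorem 1. For the rest, by Lemma 2, it suffices to construct $\tilde u_1$. Put $I=[a,b]$ and $J=[a/b,b/a]$. Take $\gamma=2$ if $\mu>0$. If $\mu<0$, take $\gamma=1/2$ and add $1$ to $H$.

**Step 1. States not produced by a pulse.** Fix $\Lambda$ by Lemma 4. Let $U_j$ be the closed ball of radius $2\varepsilon$ about $\xi_j$, and let $U=\bigcup_jU_j$. For small $\varepsilon$, these balls are disjoint and lie in $\{e_1^\top x>0\}$. For $x\in U_j$, put $F_\tau(x)=A_\tau x+B_\tau g_j^0(x)$. If $\varepsilon$ is small enough, the following hold for all $\tau\in J$.

**(a)** There are no points $x_1,\dots,x_{L+1}\in U$ with $|x_{k+1}-F_\tau(x_k)|\le\varepsilon$ for all $k\le L$.

Otherwise, letting $\varepsilon\to0$ would give a cycle excluded by Lemma 4.

**(b)** $|e_1^\top F_\tau(x)|\le C|F_\tau(x)|^2$ on $U$.

It suffices to consider small $x^+=F_\tau(x)$. By Lemma 4, then $x\in U_L$ and $\tau$ is close to $1$. The vector $x-A_\tau^{-1}x^+$ is a positive multiple of $\xi_L(\tau)$, so $\theta=\hat\tau_L(x)$ satisfies $|\theta-\tau|\le C|x^+|$. Under the held control, the first coordinate vanishes at time $\theta$, by the choice of $K_L$. Between times $\theta$ and $\tau$ the whole state is $O(|x^+|)$. The derivative of the first coordinate is the second coordinate, and (b) follows.

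**Step 2. A feedback on the whole space.** Take $\delta$ from Lemma 5. Choose nodes $\sigma_1,\dots,\sigma_P\in I$, and let $l(t)$ be the index of a node nearest to $t$. With a fine grid and a small $\varepsilon_0>0$,
$$\tau\in I,\quad |t-\tau|\le\varepsilon_0\quad\Longrightarrow\quad|\tau/\sigma_{l(t)}-1|\le\delta. \tag{10}$$
For $\mu<0$, use $H'=\bigcup_l\sigma_l^{-1}H$ in the rounding.

Let $S_0$ be the closed $\varepsilon_0$-neighbourhood of $\{B_\tau:\tau\in I\}$, with $\varepsilon_0$ so small that $S_0\subset\{e_1^\top x>0\}$. Put $S_l=D_{\sigma_l}U$ for $l\geq1$. There are $\nu,c>0$ such that all these sets lie in the cone $e_1^\top x\ge2\nu|x|$ and in the annulus $c\le|x|\le1/c$. By (b), after decreasing $c$, each point of $D_{\sigma_l}F_\tau(U)$, $\tau\in J$, either lies in this annulus or satisfies $e_1^\top x\le\nu|x|$.

Take $R>4/c^2$, so that the annuli $R^i\{c/2\le|x|\le2/c\}$, $i\in\mathbb Z$, are disjoint. Put
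$$T_i=R^iS_l\qquad\text{for } i\equiv l\pmod{P+1}.$$
Call a point *free* if it belongs to no $T_i$. Let $\lceil r\rceil_l$ be the least $R^i\ge r$ with $i\equiv l$. Define $w(0)=0$ and
$$w(x)=\begin{cases}\lceil G_0|x|\rceil_0,&x\ne0\text{ is free},\\ \lceil m(|D_{\sigma_l}^{-1}x|)\rceil_l\ \text{ with } l=l(R^{-i}e_n^\top x),&x\in T_i,\ i\equiv0,\\ g_j(D_{\sigma_l}^{-1}x),&x\in R^iD_{\sigma_l}U_j,\ i\equiv l\ge1.\end{cases}$$
This function is piecewise continuous, and $|w(x)|\le Cm(|x|)$.

Choose $G_0$, and later $G$, so large that in the first two cases a pulse of size $R^i$ lands within $R^i\varepsilon_0/2$ of $R^iB_\tau$, for every $\tau\in I$. The landing point is then in $T_i$ or is free.

**Step 3. Every orbit reaches a free point within $2n$ steps.** Consider $T_i$ with $i\equiv l\ge1$. By (2), in the coordinates $R^{-i}D_{\sigma_l}^{-1}x$ the closed-loop map is $F_{\tau/\sigma_l}$, up to a rounding error $O(r_1^{3/4})$. This error occurs only for $j<n$, where the image is bounded away from zero.

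For small $r_1$, the annulus-or-cone alternative of Step 2 shows that the next point is in $T_i$ or is free. By (a), at most $L$ consecutive points lie in $T_i$. A start in some $T_i$ with $i\equiv0$ adds at most one step. The total is at most $L+1=2n$.

**Step 4. Returns to the free set.** A free point $x\ne0$ is sent to a point $x_0\in T_i$, $i\equiv0$, with
$$|R^{-i}e_n^\top x_0-\tau|\le\varepsilon_0,\qquad |x_0|\le C_1|x|,$$
where $C_1$ is independent of $G$. By (10), the next step selects a node with $|\tau/\sigma_l-1|\le\delta$.

Apply Lemma 5 in the coordinates $D_{\sigma_l}^{-1}x$, with a sufficiently large $Q\ge R^{P+1}$. The normalized orbit passes through $U_1,\dots,U_L$, so $w$ does apply $g_1,\dots,g_L$. After $L+2=2n+1$ steps in total, the orbit reaches a point $x'$ with $|x'|\le|x|/2$. This point is free by Step 3.

Lemmas 3 and 5 now show that $w$ gives asymptotic stability for all $\tau\in I$. If $\gamma=2$, it gives nearly fixed-time stability, and all orbits remain in a fixed ball after $4n+1$ steps. If $\gamma=1/2$, it gives finite-time stability for all $\tau\in H$.

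**Step 5. Joining with $u$ for $\mu>0$.** Put $\tilde u_1=u$ on $\mathcal E$ and $\tilde u_1=w$ elsewhere. An orbit follows $w$ until it enters $\mathcal E$, which takes a bounded number of steps. Then Lemma 1 applies. This proves statement 1.

**Step 6. A one-sided linear stabilizer.** For $\mu<0$, orbits coming from infinity must be kept from entering the sets $T_i$ repeatedly. We use a gain $K_-$ and an open cone $\Omega\subset\{e_1^\top x<0\}$ with these properties: $\Omega$ contains $-B_\tau$ for all $\tau\in I$, and the matrices $A_\tau+B_\tau K_-$, $\tau\in I$, preserve $\Omega$ and contract a common weighted Euclidean norm.

To construct them, let $\bar A=A+B\bar K$ have eigenvalues $-1,\dots,-n$. Put $K_-=\bar KD_\sigma$ with a small $\sigma>0$. In the coordinates $\bar x=D_\sigma x$, the periods become $\sigma\tau$. For any sequence of periods from $I$, the motion then satisfies
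$$\dot{\bar x}=\bar A\bar x+O(\sigma)|\bar x|.$$
A quadratic Lyapunov function of $\bar A$ gives the common norm.

Take a small open conic neighbourhood of $\{-B_\tau:\tau\in I\}$, and let $\Omega$ consist of all states reachable from it under such sequences. This set is invariant. It is open because the one-step matrices are invertible.

It remains to check the sign of the first coordinate. After a change of sign and normalization, $\bar x(0)$ has positive entries and is $O(\sigma)$-close to $e_n$.

- On a fixed short interval $[0,t_0]$, the last entry stays positive, and hence so do all entries.
- On any fixed interval $[t_0,t_1]$, the solution is close to $e^{t\bar A}e_n$. The first entry of this vector is $e^{-t}(1-e^{-t})^{n-1}/(n-1)!>0$.
- For large $t_1$, the solution at $t_1$ is inside a narrow cone about the eigenvector for $-1$. Choose this cone circular in eigenvector coordinates and contained in $\{e_1^\top x>0\}$. By the spectral gap, it is invariant for small $\sigma$.

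**Step 7. Joining with $u$ for $\mu<0$.** Let $\mathcal T$ be the union of the sets $T_i$ with $i\equiv0$, $i\le i_0$, and those with $i\not\equiv0$, $i\le i_1$. Choose $i_0$, and then $i_1$, so that $\mathcal T$ contains every $T_i$ which meets $\mathbb B_1$ or is hit by a pulse from $\mathbb B_1\cup\mathcal T$. Let $\mathbb B_r$ contain $\mathbb B_1\cup\mathcal T$ and its one-step images under $w$ for all $\tau\in I$. Put
$$\tilde u_1(x)=\begin{cases}w(x),&x\in\mathbb B_1\cup\mathcal T,\\ -G_1|x|,&x\in\mathbb B_r\setminus(\mathbb B_1\cup\mathcal T\cup\Omega),\\ K_-x,&\text{at the other points of }\mathcal E_-,\\ u(x),&x\notin\mathcal E_-.\end{cases}$$
Here $G_1$ is so large that the second rule sends the state into $\Omega$. The set $\mathcal E_-$ is a ball of the common norm that contains $\mathcal E$, $\mathbb B_r$ and all images under the first two rules. The function $\tilde u_1$ is piecewise continuous and locally bounded.

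The set $\mathcal E_-$ is invariant. By Lemma 1, it is reached in a locally bounded number of steps. Within a bounded number of further steps, the orbit reaches $\mathbb B_r$ and then, by Step 3, a point of $\mathbb B_r\setminus\mathcal T$.

Either this is a free point of $\mathbb B_1$, or the orbit is in $\Omega$ at most one step later. All points of $\Omega$ are free. So in the latter case the linear law brings the orbit to a free point of $\mathbb B_1$ in a bounded number of steps. From there, by Step 4, the orbit never leaves $\mathbb B_1\cup\mathcal T$ and follows $w$.

Near zero, $\tilde u_1=w$, which gives Lyapunov stability. This proves statement 2. ∎

### 7.5 The proof of Proposition 1

By (5), take $h=1$. The measured states satisfy $\hat x_{k+1}=z_\tau(\hat x_k)+d_k$ with $|d_k|\le\bar d:=C\bar q$. Suppose that $4n+2$ consecutive measured states have norm greater than $C_*(1+\bar d)$, where $C_*$ is large. They lie outside $\mathcal E$, and
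$$|d_k|\le\min\{|\hat x_k|,|\hat x_{k+1}|\}/C_* .$$

Steps 3 and 4 of Section 7.4 have margins that absorb these errors:

- pulses still land within $R^i\varepsilon_0$ of $R^iB_\tau$;
- property (a) allows errors of size $\varepsilon$;
- both the annulus and the cone have a margin of a factor two;
- the orbit of Lemma 5 is within $\varepsilon$ of the centres of balls of radius $2\varepsilon$.

The maps $g_j^0$ are Lipschitz, so the errors change the endpoint in Lemma 5 by at most $C\bar d$. Thus within $4n+1$ steps the norm is at most $C(1+\bar d)$, with $C$ independent of $C_*$. For $C_*>C$ this is a contradiction.

Every $4n+2$ consecutive measured states therefore include one of norm at most $C_*(1+\bar d)$. The bound $|z_\tau(x)|\le C(1+|x|^2)$ completes the proof. ∎

### 7.6 The proof of Theorem 3

Write $x=(p,v)^\top$. For $n=2$, the constant $\lambda_1=5/3$ solves (7). The estimators are $2p/v$, $p/(2v)$ and $-2p/v$, and $g_1^0,g_2,g_3$ are the three feedbacks in (4). So Lemma 5 applies to them.

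Put $y=p-v/2$ and $y'=p+v/2$. For $\tau=1$, a step is
$$(y,y')\mapsto(y',f(y,y')),\qquad f=2y'-y+w. \tag{11}$$
Let $\varphi$ be the polar angle of $(y,y')$. Intervals of angles denote sectors with the origin removed. The vectors $\xi_1,\xi_2,\xi_3$ have angles $90^\circ$, $\varphi_2=\arctan(5/3)$ and $0^\circ$. The vectors $e_2$ and $-e_2$ have angles $135^\circ$ and $-45^\circ$.

**Step 1. A continuous feedback.** Put $\mathcal A=[170^\circ,330^\circ]$ and $\mathcal B=[130^\circ,140^\circ]$. Choose three narrow closed sectors in the following order.

- Under $g_3$ we have $z_\tau(x)=g_3(x)B_{\tau+2p/v}$. Choose $\mathcal C_3=[-\alpha,\alpha]$ so that, for all $\tau$ near $1$, its image lies in $\{0\}\cup(-50^\circ,-40^\circ)\cup\operatorname{int}\mathcal B$. For $\tau=1$, positive angles go to $(-50^\circ,-40^\circ)$ and negative angles go to $\operatorname{int}\mathcal B$.
- Choose $\mathcal C_2$ about $\varphi_2$ so that, for $\tau=1$, $g_2$ maps it into $\operatorname{int}\mathcal C_3$. Fix an interior angle $\varphi_*<\varphi_2$. Its image has a positive angle, since here $f=(p-2v)(p+7v/2)/p$.
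- Choose $\mathcal C_1=[90^\circ-\alpha',90^\circ+\alpha']$ so that, for $\tau=1$, $g_1^0$ maps it into $\operatorname{int}\mathcal C_2$.

Let $w_0$ equal $g_1^0,g_2,g_3$ on $\mathcal C_1,\mathcal C_2,\mathcal C_3$. We extend it to a continuous positively homogeneous function by prescribing the image angle $\psi(\varphi)$ for $\tau=1$. By (11), any $\psi\in(-90^\circ,90^\circ)$ is attainable where $y'>0$, and any $\psi\in(90^\circ,270^\circ)$ is attainable where $y'<0$.

Set $\psi=\varphi_*$ on $[130^\circ,170^\circ]$ and $\psi=\psi(-\alpha)$ on $[-30^\circ,-\alpha]$. Interpolate $\psi$ linearly on the three remaining gaps of $[\alpha,130^\circ]$. On $\mathcal A$, take any continuous homogeneous extension.

Let $\phi(\varphi)\in[0,1]$ be continuous, equal to $1$ on $\mathcal A$ and to $0$ on $[-\alpha,140^\circ]$. Put
$$w_\gamma(x)=w_0(x)+\phi(\varphi)\big(m(|x|)-w_0(x)\big),$$
and replace $g_1^0$ by $g_1$ on $\mathcal C_1$, using $H'=H\cup\{1\}$. For small $\delta$ and $r_1$, rounding is inactive near the edges of $\mathcal C_1$. Hence $w_\gamma$ is continuous. For large $G$, the term added to $w_0$ is nonnegative.

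**Step 2. Every orbit reaches $\mathcal A\cup\{0\}$.** Put $\mathcal R=[\alpha,90^\circ-\alpha']$ and $\mathcal P=[90^\circ-\alpha',140^\circ]$. For $\tau$ near $1$ and small $r_1$, the following hold, independently of $G$.

1. $z_\tau(\mathcal P)\subset\mathcal C_2$, $z_\tau(\mathcal C_2)\subset\mathcal C_3$ and $z_\tau(\mathcal C_3)\subset\{0\}\cup\mathcal A\cup\mathcal B$.
2. $z_\tau^3(\mathcal B)\subset\mathcal A$.
3. On $\mathcal R$, a step decreases the angle by at least a fixed positive amount, and the new angle exceeds $-60^\circ$.
4. $z_\tau([-30^\circ,-\alpha])\subset\mathcal P$ and $z_\tau([140^\circ,170^\circ])\subset\mathcal R\cup\mathcal P$.

The last inclusion in item 1 is the choice of $\mathcal C_3$. The other claims in items 1–3 hold strictly for $\tau=1$, and persist by compactness. For item 2, note that $\mathcal B$ goes to the ray $\varphi_*$, then to a positive angle in $\mathcal C_3$, and then into $(-50^\circ,-40^\circ)$. For item 3, $\psi(\varphi)<\varphi$ holds on $\mathcal C_2$ and at the ends of the interpolated gaps.

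Item 4 holds for $w_0$ in the same way. Passing to $w_\gamma$ adds a nonnegative multiple of $B_\tau$ to the image. Both target sectors are convex and contain $B_\tau$, so the inclusions remain true.

Items 1–4 cover all directions outside $\mathcal A$. They show that every orbit meets $\mathcal A\cup\{0\}$ in a bounded number of steps.

A point $x_0\in\mathcal A$ receives the pulse $m(|x_0|)$. By Lemma 5, its orbit passes through $\mathcal C_1,\mathcal C_2,\mathcal C_3$, and $|x_4|\le|x_0|/Q$. At most three more steps return it to $\mathcal A\cup\{0\}$, with amplification independent of $G$. Fix a large $Q$ and then $G$.

By Lemmas 3 and 5, for $\tau$ in a neighbourhood of $1$ independent of $H$, all three feedbacks $w_\gamma$ give asymptotic stability. Moreover, $w_2$ gives nearly fixed-time stability, and $w_{1/2}$ gives finite-time stability for $\tau\in H'$. The feedback $w_1$ is positively homogeneous. It equals $w_2$ on $\mathbb B_1$ and $w_{1/2}$ outside $\mathbb B_1$.

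**Step 3. A path to the linear feedback.** Take $\mathcal E$ and $K_*$ from Lemma 1 with $b=2$. For a continuous positively homogeneous $f$ in (11), put
$$f_\theta(y,y')=f(\theta^2y,\theta y'),\qquad 0\le\theta\le1.$$
For $\theta>0$, the solutions of $y_{k+2}=f_\theta(y_k,y_{k+1})$ are those for $f$ multiplied by $\theta^k$. Also $f_0=0$. So if all solutions for $f$ tend to zero, the same holds for each $f_\theta$.

Apply this to $K_*x$ and to $w_1$, and join the two paths at $f_0$. We obtain a continuous path $w^s$, $s\in[0,1]$, of continuous positively homogeneous feedbacks, with $w^0=K_*x$ and $w^1=w_1$. For $\tau=1$, all their orbits tend to zero.

We now use a slow-variation argument (cf. [13]). By compactness there is $N_0$ such that, for every $s$, each orbit falls strictly below half its initial norm within $N_0$ steps, with a uniform margin. Let
$$\bar w(x)=w^{s(|x|)}(x),$$
where $s$ has a small Lipschitz constant as a function of $\ln|x|$. During the first $N_0$ steps, and until it is halved, the norm stays between $|x_0|/2$ and $C|x_0|$. So $s$ is almost constant along that part of the orbit.

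By uniform continuity, halving within $N_0$ steps persists for $\bar w$ and $|\tau-1|\le\delta$, if $\delta$ is small. Thus $\bar w$ gives exponential stability, and $|x_k|\le C_1|x_0|$. The constants do not change if $s$ is translated in $\ln|x|$.

**Step 4. Joining with $u$.** Let $\mu>0$. Choose $s=0$ on a ball containing $\mathcal E$ and $s=1$ for $|x|\ge R_1$. Put $r=C_1R_1$ and
$$\tilde u_1(x)=\begin{cases}u(x),&x\in\mathcal E,\\ r\,w_2(x/r),&|x|\ge R_1,\\ \bar w(x),&\text{otherwise}.\end{cases}$$
This function is continuous and equals $\bar w$ on $\mathbb B_r\setminus\mathcal E$. Every orbit reaches $\mathbb B_{R_1}$ in a bounded number of steps. It then follows $\bar w$ inside $\mathbb B_r$ until it enters $\mathcal E$, where Lemma 1 applies. This gives nearly fixed-time stability.

Let $\mu<0$. Choose $s=1$ on $\mathbb B_{R_1}$ and $s=0$ for $|x|\ge R_2$, where $\mathbb B_{C_1R_2}\subset\mathcal E$. Then $\mathcal E$ is invariant under $\bar w$. Choose $r$ so small that the orbits of $r\,w_{1/2}(x/r)$ starting in $\mathbb B_r$ stay in $\mathbb B_{R_1}$. Put
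$$\tilde u_1(x)=\begin{cases}u(x),&x\notin\mathcal E,\\ r\,w_{1/2}(x/r),&|x|\le R_1,\\ \bar w(x),&\text{otherwise}.\end{cases}$$
This function is continuous and equals $\bar w$ on $\mathcal E\setminus\mathbb B_r$. Every orbit reaches $\mathcal E$, and then $\mathbb B_r$, in a locally bounded number of steps. Afterwards it follows $r\,w_{1/2}(x/r)$. This gives finite-time stability for $\tau\in H\cup\{1\}$.

In both cases Lemma 2 completes the proof. ∎
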